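# Minimax Regret for Online Learning and Coverage of Unknown Time-Varying Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n$ robots must cover a planar domain according to an unknown Lipschitz density that changes by at most $\nu$ per step. Each robot measures the density, with noise, only where it stands. We give an algorithm whose cost over $T$ steps exceeds that of the globally optimal configurations by a fraction

$$\frac1T+\frac1{(nT)^{1/3}}+\min\Big\{\Big(\frac{\nu}{n}\Big)^{1/4},\ \frac1{\sqrt n}\Big\}+\nu^2,$$

up to logarithmic factors. We prove a matching lower bound on a periodic domain when $n$ is a large perfect square. On convex polygons the lower bound holds up to an additive boundary term. The dependence on $n$ comes from the fact that an optimal team forms a hexagonal crystal. Such a team can explore cheaply by sliding as a whole, and it has only about $\sqrt n$ degrees of freedom to learn.

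## 1. Introduction

Coverage control places robots so that important locations have a robot nearby (Cortés et al., 2004). In tasks such as wildfire monitoring, the density that encodes importance is **unknown** and **time-varying**. The robots must learn it from their own measurements, yet a robot that leaves its post to measure makes the coverage worse. We ask how much coverage quality this conflict must cost, and how the answer depends on the size of the team.

Existing guarantees address parts of this question. Benevento et al. (2020) and Du et al. (2025) bound the regret against the global optimum for a time-invariant Gaussian process density. The bound of Du et al. is $O(\sqrt{nT\beta_T\gamma_T})$, where $\beta_T$ is a confidence parameter and $\gamma_T$ is the information gain. It grows with $n$, although the optimal cost is of order $1/n$. It also uses one extra measurement per step at a location that no robot needs to visit, and the time-varying case is left open.

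Wei et al. (2021) charge the robots for exploring and obtain regret $O(T^{2/3}\log^3T)$ on a graph, and Wei et al. (2026) extend this approach to several tasks. Their density is fixed, and their benchmark is a centroidal partition rather than the global optimum. Mendoza et al. (2026) treat unknown time-varying fields under a different, ergodic objective. We know of no earlier regret lower bound for Voronoi coverage, and no earlier regret bound for it with an unknown drifting density.

For a fixed team, the exponent $2/3$ is familiar from partial monitoring (Kirschner et al., 2020), and restarting is a standard response to drift (Besbes et al., 2015). These tools suggest a relative loss of $T^{-1/3}+\nu^{1/4}$, with no benefit from a larger team. Finding the dependence on $n$ requires the geometry of optimal configurations. The main contributions are as follows.

**c1)** We give an algorithm for time-varying densities that uses no extra measurement and competes with the global optimum of every step (Theorem 1). For a fixed density and $T\ge\sqrt n$, its regret is $\tilde O(n^{-4/3}T^{2/3})$.

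**c2)** We show that all optimal $n$-robot configurations for Lipschitz densities together have effective dimension $\tilde O(\sqrt n)$, although each has $2n$ coordinates (Lemma 2).

**c3)** We prove a lower bound that matches, up to logarithms, in the team size, horizon, drift and Lipschitz constant simultaneously (Theorem 2). The full match is on the periodic domain with $n$ a large perfect square. On polygons a boundary term is lost.

## 2. Problem Formulation

Let $e_1=(1,0)$ and $e_2=(\frac12,\frac{\sqrt3}2)$, and let $\Lambda=\mathbb Ze_1+\mathbb Ze_2$ be the triangular lattice. Its Voronoi cell at the origin is a regular hexagon $H$ of area $A=\sqrt3/2$. The domain $\mathcal D$ is either a convex polygon of unit area or the torus $\mathbb R^2/(A^{-1/2}\Lambda)$. The locational cost of $n\ge2$ robots at $\mathbf x=(x^1,\dots,x^n)$ is

$$\ell(\mathbf x,f)=\int_{\mathcal D}\min_i|q-x^i|^2f(q)\,dq .$$

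Let $\mathcal F$ be the class of $\lambda$-Lipschitz functions $\mathcal D\to[1,3]$, where $1\le\lambda\le\sqrt{An}$. The densities $f_1,\dots,f_T\in\mathcal F$ are fixed in advance and satisfy $\|f_{t+1}-f_t\|_\infty\le\nu$, where $\nu\in[0,1]$.

At step $t$, a policy chooses $\mathbf x_t$ from past data and observes

$$y_t^i=f_t(x_t^i)+\epsilon_t^i,\qquad i=1,\dots,n,$$

with independent $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$. The policy may be randomized and knows $\lambda,\nu,T$. As in the analysis of Du et al. (2025), robots reach their commanded positions within one step. The cumulative and minimax regrets are

$$R_T=\sum_{t=1}^T\Big(\ell(\mathbf x_t,f_t)-\min_{\mathbf x}\ell(\mathbf x,f_t)\Big),\qquad R_T^*=\inf_{\text{policies}}\ \sup_{(f_t)}\mathbb E R_T .$$

The results are expressed through

$$\delta=\frac{\lambda}{\sqrt{An}},\qquad \rho_0=\Big(\frac{\delta^2}T\Big)^{1/3}+(\delta^2\nu)^{1/4},\qquad \rho=\frac1T+\min\{\delta,\rho_0\}+\nu^2 .$$

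Thus $\delta$ bounds the change of the density over one typical robot spacing. For $\lambda=1$, $\rho$ is the rate in the abstract up to constant factors.

**Rescaling.** From now on we work in $\Omega=\sqrt{An}\,\mathcal D$, where densities are $\delta$-Lipschitz. For a set $X$ of robot positions, let $d_X$ be the distance to $X$ and let $V_x$ be the Voronoi cell of $x\in X$. The *covering radius* of $X$ is $\max_\Omega d_X$. Put

$$L(X,f)=\int_\Omega d_X^2f,\qquad L^*(f)=\min_{|X|\le n}L(X,f),\qquad K=n\delta\log n .$$

Then $L=(An)^2\ell$.

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $\mathcal D$ and $\sigma$. We write $\langle\cdot\rangle$ for the mean over $\Omega$ and $\Pi$ for the projection onto $\Omega$. On the torus, $\Pi$ is the identity and local statements refer to the periodic lift. A *tile* is a rhombus with sides parallel to $e_1,e_2$. We often use that $\sqrt n\le n\delta$, and that a disc of radius $r=O(\sqrt n)$ centered in $\Omega$ meets $\Omega$ in area at least $cr^2$.

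## 3. Density Learning

We use two estimators. The constant $C_0$ below is fixed in Lemma 1.

### 3.1 Coarse Estimate from One Step

Given one step of measurements, let $\bar y^i$ be the average over the robots within distance $\delta^{-1/2}$ of $x^i$. Define

$$g(q)=\min\Big\{3,\ \min_i\big(\max\{1,\bar y^i\}+\delta|q-x^i|\big)\Big\}.\tag{1}$$

Then $g\in\mathcal F$.

### 3.2 Fine Estimate from a Sweep

Let $Z$ have covering radius at most $C_0$, and let $m\ge1$. A *sweep* moves the team through the configurations $\Pi(Z+u)$, for all $u\in m^{-1/2}\mathbb Z^2$ with $|u|\le C_0+1$. It takes at most $C_2m$ steps, for a constant $C_2\ge1$.

After a sweep, every $q\in\Omega$ is within $m^{-1/2}$ of a measurement location. Let $\hat f(q)$ be the measurement taken nearest to $q$, with ties broken in a fixed order. This estimate is noisy at every point. Only its integrals $L(X,\hat f)$ will be used.

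## 4. Learning-Aided Coverage Algorithm

The algorithm restricts attention to nearly hexagonal configurations. For $x\in X$ and $s>0$, define the *distortion* $\eta(x;s)$ as follows. If $V_x$ is a hexagon, take the largest distance between corresponding vertices of $s(V_x-x)$ and a rotated copy of $H$, minimize over rotations, and cap the result at $1$. If $V_x$ is not a hexagon, set $\eta(x;s)=1$. A cell is *regular* if its distortion is at most a small absolute constant $\eta_0$.

For $g\in\mathcal F$, put $s_g=g^{1/4}/\langle\sqrt g\rangle^{1/2}$. A *$g$-crystal* is a set $X$ of $n$ distinct points such that

$$\max_\Omega d_X\le C_0,\qquad \sum_{x\in X}\eta(x;s_g(x))^2\le C_1K .$$

Appendix A.2 constructs a $g$-crystal $Z(g)$ explicitly. Let $\mathcal X$ be the set of all $g$-crystals, over all $g\in\mathcal F$. Let $\mathcal X_T\subset\mathcal X$ be a finite subset that is $1/T$-dense in the Hausdorff distance.

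> **Algorithm 1: Coverage by collective sweeps**
>
> 1. At step 1, deploy $Z(g)$ for $g\equiv2$.
> 2. If $\rho_0>\delta/(2C_2)$, then at each later step compute $g$ by (1) from the previous step and deploy $Z(g)$.
> 3. Otherwise set $m=\lceil\delta/\rho_0^2\rceil$ and $w=\lceil\delta^2/\rho_0^3\rceil$. Repeat the following epoch of $w$ steps until time $T$.
>    - Compute $g$ by (1) from the previous step.
>    - Sweep with $Z(g)$ and form $\hat f$.
>    - For the rest of the epoch, deploy $\hat X\in\arg\min_{X\in\mathcal X_T}L(X,\hat f)$.

The branch in line 2 needs no optimization oracle. The selection in line 3 is a finite search that we do not claim to be efficient. It plays the role of the global minimization assumed by Du et al. (2025).

## 5. Regret Analysis

The first lemma shows that crystals contain all optima and remain nearly optimal when shifted.

**Lemma 1.** *Let $\kappa=5/36$. The constants $C_0,C_1$ can be chosen so that, for all $f,g\in\mathcal F$:*

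*(a) the configuration $Z(g)$ is a $g$-crystal;*

*(b) every minimizer of $L(\cdot,f)$ is an $f$-crystal, and $L^*(f)=\kappa An\langle\sqrt f\rangle^2+O(K)$;*

*(c) if $X$ is a $g$-crystal and $|u|\le C_0+1$, then*
$$L(\Pi(X+u),f)-L^*(f)\le C\big(K+n\|f-g\|_\infty^2\big).$$

**Proof.** See Appendix A. ∎

Lemma 1 is an auxiliary form of L. Fejes Tóth's moment theorem and its stability (Fejes Tóth, 1972; Gruber, 2001, 2004; Bourne and Cristoferi, 2021). Tisdell et al. (2025) give related bounds on the number of defects. The construction in (a) borrows dislocations from elasticity theory. We make no attempt to optimize the remainder $K$.

Let $\mathcal N(\varepsilon)$ be the covering number of $\mathcal X$ for the distance $n^{-1/2}\|d_X-d_{X'}\|_{L^2(\Omega)}$.

**Lemma 2.** *For $0<\varepsilon\le1$,*
$$\log\mathcal N(\varepsilon)\le Cn\min\big\{\delta\varepsilon^{-2}\log^3n,\ \log(n/\varepsilon)\big\}.$$

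**Proof.** See Appendix B. ∎

For $\lambda=1$, the factor $n\delta$ is of order $\sqrt n$. This is the effective dimension in c2).

**Theorem 1.** *For every admissible sequence of densities, Algorithm 1 ensures*
$$\mathbb E R_T\le C\,\frac Tn\,\rho\,\log^{5/2}n .$$

**Proof.** See Appendix C. ∎

**Theorem 2.** *Let $\Gamma=\log(n\min\{T,1/\nu\})$. There is a constant $n_0$ such that the following hold for all $n\ge n_0$ and all admissible $\lambda,\nu,T$.*

*(a) On the torus, if $n$ is a perfect square, then*
$$R_T^*\ge c\,\frac Tn\,\rho\,\Gamma^{-7}.$$

*(b) On a convex polygon,*
$$R_T^*\ge\frac Tn\big(c\rho\,\Gamma^{-7}-Cn^{-1/2}\big).$$

**Proof.** See Appendix D. ∎

The boundary term in (b) is negligible when $n$ grows with $\delta,\nu,T$ fixed, that is, in a large workspace with a fixed density of robots. For fixed $\lambda$ it hides all rates below $n^{-1/2}$. The next result shows that the exponents in $T$ and $\nu$ are also necessary for a fixed team on a polygon.

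**Theorem 3.** *On the unit square with $n=2$ and $\lambda=1$, $R_T^*$ is of exact order $T^{2/3}+T\nu^{1/4}$.*

**Proof.** See Appendix E. ∎

The optimal cost per step is of order $1/n$, so $\rho$ is the relative loss of coverage quality. Table 1 lists its regimes.

*Table 1: Relative loss for $\lambda=1$ and long horizons, up to logarithms.*

| Drift per step | Relative loss | Attained by |
|---|---|---|
| $\nu=0$ | $(nT)^{-1/3}$ | one sweep |
| $0<\nu\le n^{-1}$ | $(\nu/n)^{1/4}$ | repeated sweeps |
| $n^{-1}\le\nu\le n^{-1/4}$ | $n^{-1/2}$ | the latest measurements only |
| $n^{-1/4}\le\nu\le1$ | $\nu^2$ | the latest measurements only |

In the setting of Theorem 2(a), once the drift exceeds $1/n$, neither deliberate exploration nor stored history improves the worst-case rate by more than logarithmic factors.

## 6. Conclusion

We bounded the regret of learning and covering a drifting field when robots measure only where they stand. On the torus with a large square number of robots, the bound is minimax optimal in $n$, $T$, $\nu$ and $\lambda$ up to logarithms. Two questions remain open. One is whether the boundary term in Theorem 2(b) can be removed. The other is whether the slow-drift rate can be attained by an efficient, decentralized and speed-limited controller. The lower bounds already apply to all such controllers.

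## References

- A. Benevento, M. Santos, G. Notarstefano, K. Paynabar, M. Bloch and M. Egerstedt. Multi-robot coordination for estimation and coverage of unknown spatial fields. *ICRA*, 2020.
- O. Besbes, Y. Gur and A. Zeevi. Non-stationary stochastic optimization. *Operations Research* 63, 2015.
- D. P. Bourne and R. Cristoferi. Asymptotic optimality of the triangular lattice for a class of optimal location problems. arXiv:2012.12129, 2021.
- J. Cortés, S. Martínez, T. Karataş and F. Bullo. Coverage control for mobile sensing networks. *IEEE Trans. Robotics and Automation* 20, 2004.
- R. Du, R. Lin, Y. Shen and M. Egerstedt. Online learning and coverage of unknown fields using random-feature Gaussian processes. arXiv:2509.08117, 2025.
- R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Functional Analysis* 1, 1967.
- L. Fejes Tóth. *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 2nd edition, 1972.
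- G. Friesecke, R. D. James and S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55, 2002.
- D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- P. M. Gruber. Optimal configurations of finite sets in Riemannian 2-manifolds. *Geometriae Dedicata* 84, 2001.
- P. M. Gruber. Optimum quantization and its applications. *Advances in Mathematics* 186, 2004.
- J. Kirschner, T. Lattimore and A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.
- M. G. Mendoza, V. M. Tuck, C. Maheshwari and S. Sastry. Resilient decentralized ergodic coverage for scalable multi-robot systems in unknown time-varying environments. arXiv:2604.04280, 2026.
- F. Theil. A proof of crystallization in two dimensions. *Comm. Math. Phys.* 262, 2006.
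- J. E. Tisdell, R. Choksi and X. Y. Lu. On the number of defects in optimal quantizers on closed surfaces: the hexagonal torus. arXiv:2503.22680, 2025.
- L. Wei, A. McDonald and V. Srivastava. Multi-robot Gaussian process estimation and coverage: a deterministic sequencing algorithm and regret analysis. arXiv:2101.04306, 2021.
- L. Wei, A. McDonald and V. Srivastava. Multi-robot multitask Gaussian process estimation and coverage. arXiv:2603.11264, 2026.
- K.-O. Widman. Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5, 1971.

## Appendix A. Proof of Lemma 1

### A.1 Cost and distortion

Let $h(\varphi)=3\sin\varphi/(2+\cos\varphi)$. On $(0,\pi)$,

$$h''(\varphi)=-\frac{6\sin\varphi\,(1-\cos\varphi)}{(2+\cos\varphi)^3}<0 .$$

The tangent at $\pi/3$ is $\bar h(\varphi)=\frac{3\sqrt3}5+\frac{24}{25}(\varphi-\frac\pi3)$, and $\bar h-h$ is comparable to $(\varphi-\pi/3)^2$ on $[0,\pi]$. Put $\gamma=\kappa^2\bar h(0)>0$. For a convex $k$-gon $P$ containing $0$, define

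$$F(P)=\int_P|q|^2dq-2\kappa|P|+\kappa A+\gamma(k-6).$$

Suppose $0$ is interior, and cut $P$ into $k$ triangles with apex $0$. A triangle with edge vectors $u,v$, area $a$ and apex angle $\varphi$ has moment

$$\frac a6\big(|u|^2+|v|^2+u\cdot v\big)=\frac a6(|u|-|v|)^2+\frac{a^2}{h(\varphi)} .$$

The angles sum to $2\pi$, so $\kappa^2\sum\bar h(\varphi)=\kappa A+\gamma(k-6)$. Therefore

$$F(P)=\sum_{\text{triangles}}\Big[\frac a6(|u|-|v|)^2+\frac{(a-\kappa h(\varphi))^2}{h(\varphi)}+\kappa^2(\bar h-h)(\varphi)\Big].$$

All terms are nonnegative. If $F(P)$ is small, every angle is $\pi/3+O(\sqrt F)$, which forces $k=6$. Then every area is $A/6+O(\sqrt F)$, and every $|u|$ is $1/\sqrt3+O(\sqrt F)$. Conversely, each term vanishes to second order at a rotated copy of $H$. Writing $\eta$ for the distortion of $P$ at scale $1$, we obtain

$$F(P)\ge c\eta^2\ \text{ always},\qquad F(P)\le C\eta^2\ \text{ if }\eta\le\eta_0.\tag{2}$$

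The case $0\in\partial P$ follows by continuity under translation.

Let $k_x$ be the number of sides of $V_x$. All vertices of the Voronoi diagram, except corners of $\Omega$, have degree at least three. Euler's formula gives

$$\sum_x(k_x-6)\le0\ \text{ on the torus},\qquad \sum_x(k_x-6)\le C\ \text{ on a polygon}.\tag{3}$$

Let $X$ have $n$ points and bounded covering radius, and let $s=s_f$. The function $s$ is $O(\delta)$-Lipschitz and $\int_\Omega s^2=An$. Summing the definition of $F$ gives

$$L(X,s^4)-\kappa An=\sum_x\big[F(s(x)(V_x-x))-\gamma(k_x-6)\big]+O(n\delta).$$

Each bracket is at most $C$. With (2) and (3), this yields

$$c\sum_x\eta(x;s(x))^2-Cn\delta\ \le\ L(X,s^4)-\kappa An\ \le\ C\sum_x\eta(x;s(x))^2+Cn\delta.\tag{4}$$

Note that $f=\langle\sqrt f\rangle^2s^4$.

### A.2 Proof of (a)

If $\delta$ exceeds a small constant, then $K\ge cn$, and any $n$ points with bounded covering radius will do. So assume that $\delta$ is small.

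Extend $s=s_g$ to the plane, periodically or by composing with $\Pi$. Partition the plane into tiles of side $b\in[\delta^{-1/2},2\delta^{-1/2}]$. On the torus, take $\sqrt n/b$ to be an integer and make all choices periodically. Give the tile $Q$ with center $z_Q$ the scale $s_Q=\alpha_Qs(z_Q)$, where $\alpha_Q\in\{1-C'/b,\,1+C'/b\}$. The scales of touching tiles differ by $O(1/b)$.

For each edge, fix one of its two tiles $Q$. Label the edge vector $\xi$ by a point $w_\xi\in\Lambda$ nearest to $s_Q\xi$, and label the reversed edge by $-w_\xi$.

Now walk around any tile $Q$ from a corner $p$. Let $\chi$ start at $0$ and change affinely by $w_\xi-s_Q\xi=O(1)$ along each edge $\xi$. After a full turn its value is $\sum w_\xi\in\Lambda$. Let $\pi_Q$ be the radial projection from $z_Q$ onto $\partial Q$, and set

$$\Phi(q)=s_Q(q-p)+\chi(\pi_Q(q))\pmod\Lambda,\qquad q\in Q\setminus\{z_Q\}.$$

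On each edge, $\Phi$ traverses $[0,w_\xi]$ affinely modulo $\Lambda$. Hence $\Phi$ is continuous away from the centers. Also $|\nabla\Phi-s_QI|\le C/r(q)$, where $r(q)$ is the distance to the nearest center.

For a large constant $r_0$, let

$$Z=\{q\in\Omega:\ \Phi(q)=0,\ r(q)\ge r_0\}.$$

If $r(q)\ge r_0/2$, then on the disc of radius $20$ about $q$, a lift of $\Phi$ differs from $s_Q\,\mathrm{id}$ by an $O(1/r(q))$-Lipschitz map. By the contraction principle, its zeros there form a translate of $s_Q^{-1}\Lambda$ with each point moved by $O(1/r(q))$.

Thus $Z$ is uniformly separated and has bounded covering radius. Except for $O(\sqrt n)$ points near $\partial\Omega$, we have $\eta(z;s(z))\le C/r(z)$. Summing over the $O(n/b^2)$ tiles gives

$$\sum_z\eta(z;s(z))^2\le Cnb^{-2}\log b+C\sqrt n\le CK.$$

It remains to obtain exactly $n$ points. If all $\alpha_Q$ equal one number $\alpha\in[\frac12,2]$, the same argument gives $|\alpha^2s(z)^2|V_z|-A|\le C/r(z)$ away from the boundary. Summing gives $|Z|=\alpha^2n+O(n/b)$. For large $b$ the constant here does not depend on $C'$, because the discs of radius $r_0$ affect only $O(n/b^2)$ points.

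Hence, for large $C'$, the two constant choices of $\alpha_Q$ give counts on opposite sides of $n$. Switch the tiles from the lower to the upper value one at a time. A switch affects at most five tiles, so it changes $|Z|$ by $O(b^2)$. At some stage $n-O(b^2)\le|Z|\le n$. Add the missing points anywhere. Each alters $O(1)$ of the original cells, and $b^2\le4/\delta\le4n\delta$. The result is $Z(g)$.

### A.3 Proof of (b) and (c)

A minimizer $X$ has $n$ distinct points, each the $f$-centroid of its cell. Let $r_x$ be the distance from $x$ to its nearest neighbor. The discs $B(x,r_x/2)$ are disjoint, so $\sum_x(r_x^2+|V_x|)\le Cn$. Some $x$ therefore has $r_x^2+|V_x|\le C$.

Deleting this $x$ costs at most $r_x^2\int_{V_x}f\le C$. If $X$ has covering radius $r$, reinserting it at a farthest point gains at least $cr^4$. Hence $r\le C$. Choose $C_0$ to bound this radius and that of $Z(g)$. Applying (4) to $X$ and to $Z(f)$, and using $L(X,f)\le L(Z(f),f)$, proves (b) for a suitable $C_1$.

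For (c), we have $\eta(x;s_f(x))\le\eta(x;s_g(x))+C\|f-g\|_\infty$. So (4) and (b) give the claim for $u=0$. Projection does not increase distances to points of $\Omega$. Hence

$$L(\Pi(X+u),f)\le\int_{\Omega-u}d_X(q)^2f(q+u)\,dq\le L(X,f)+Cn\delta+C\sqrt n,$$

where the last term accounts for $(\Omega-u)\setminus\Omega$. ∎

## Appendix B. Proof of Lemma 2

We first show that a region of regular cells is close to a single perfect lattice. The use of a lattice chart together with geometric rigidity follows Theil (2006).

We use the theorem of Friesecke, James and Müller (2002). For a bounded Lipschitz domain $U\subset\mathbb R^2$ and $\Phi\in H^1(U;\mathbb R^2)$, some $R\in SO(2)$ satisfies

$$\|\nabla\Phi-R\|_{L^2(U)}\le C_U\|\operatorname{dist}(\nabla\Phi,SO(2))\|_{L^2(U)}.$$

The constant $C_U$ is invariant under translation and dilation of $U$.

For a tile $Q$ of side $b\ge1$, let $Q^+$ be the concentric tile of side $b+100$.

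**Lemma 3.** *Let $Q^+\subset\Omega$ and $s\in[\frac12,2]$. Let $E$ be the sum of $\eta(x;s)^2$ over the cells meeting $Q^+$, and suppose $E\le\eta_0^2$. There are a continuous map $\Phi$ and a similarity $S(q)=sRq+v$, with $R\in SO(2)$, such that:*

*(a) $\Phi$ maps each Delaunay triangle meeting $Q$ affinely onto a triangle of $\Lambda$. On $Q$, we have $\Phi^{-1}(\Lambda)=X$ and $|d_\Lambda\circ\Phi-s\,d_X|\le C\sqrt E$.*

*(b) The $L^2(Q)$ and $L^\infty(Q)$ norms of $\nabla\Phi-sR$ are at most $C\sqrt E$.*

*(c) The mean of $|\Phi-S|^2$ over $Q$ is at most $CE$, and its maximum is at most $CE\log(2b)$.*

**Proof.** Let $Q'$ be the concentric tile of side $b+20$. All cells near $Q'$ are regular, so exactly three meet at each vertex. The neighbors of $x$ are its reflections in the sides of $V_x$. Thus six Delaunay triangles surround $x$, each within $O(\eta(x;s))$ of an equilateral triangle of side $1/s$. Their union contains $V_x$ in its interior.

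Map this union piecewise affinely, preserving orientation, onto the six triangles around $0\in\Lambda$. On overlaps, these charts differ by symmetries of $\Lambda$. Since $Q'$ is simply connected, one chart continues to a map $\Phi$ on all of $Q'$. The robot nearest to $q$ is a vertex of the triangle containing $q$, and the same holds in $\Lambda$. This proves (a).

Next, $\int_{Q'}\operatorname{dist}^2(\nabla\Phi,sSO(2))\le CE$. Rigidity gives the $L^2$ bound in (b), even on $Q'$. The $L^\infty$ bound follows because $\nabla\Phi$ is constant on triangles of area at least $c$.

Choose $v$ so that $\Phi-S$ has mean zero on $Q$. Poincaré's inequality gives the first part of (c). For the second, use

$$|\Phi(q)-S(q)|\le C\int_Q\frac{|\nabla\Phi(q')-sR|}{|q-q'|}\,dq'$$

(Gilbarg and Trudinger, 2001, Lemma 7.16). Apply the $L^\infty$ bound where $|q-q'|\le1$ and Cauchy–Schwarz elsewhere. ∎

We now prove Lemma 2. Rounding the robots to a grid gives $\log\mathcal N(\varepsilon)\le Cn\log(n/\varepsilon)$. This implies the other bound when $\varepsilon^2\le CK/n$. It therefore suffices to construct a cover of radius $C\varepsilon$ when $K/n\le\varepsilon^2\le\varepsilon_0^2$, for a small constant $\varepsilon_0$. On the torus, identify $\Omega$ with a fundamental tile.

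Let $X$ be a $g$-crystal. Let $E(Q)$ be the sum of $\eta(x;s_g(x))^2$ over the cells meeting $Q^+$. Start from a fixed grid of tiles whose side is a power of two in $[\frac12\sqrt{\varepsilon/\delta},\sqrt{\varepsilon/\delta}]$. There are $O(n\delta/\varepsilon)$ of them meeting $\Omega$. Recursively split a tile of side greater than $1$ into four if $E(Q)>\varepsilon^2$ or $Q^+\not\subset\Omega$, discarding tiles that miss $\Omega$.

At each level, a cell meets $O(1)$ of the sets $Q^+$. So $O(K/\varepsilon^2+\sqrt n)$ tiles are split per level. The resulting forest has $O(K\varepsilon^{-2}\log n)$ nodes.

Consider a leaf of side $b$ with $Q^+\subset\Omega$. Freezing $s_g$ at its center changes the distortion sum to at most

$$2E(Q)+C\delta^2b^4\le2E(Q)+C\varepsilon^2.$$

By Lemma 3, some function $s^{-1}d_\Lambda\circ S$ approximates $d_X$ on $Q$ with mean square error at most $C(E(Q)+\varepsilon^2)$. If $E(Q)>\varepsilon_0^2$, this bound is trivial because $d_X\le C_0$.

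Leaves with $E(Q)>\varepsilon^2$ and leaves near the boundary have side $1$. The total squared error is therefore at most

$$C(n\varepsilon^2+K+\sqrt n)\le Cn\varepsilon^2.$$

On each leaf, the approximation is specified by a scale, an angle and an offset modulo $\Lambda$. Rounding them to multiples of $n^{-2}$ adds error $O(\varepsilon)$ and takes $O(\log n)$ bits. The forest takes $O(1)$ bits per node. In total, $O(K\varepsilon^{-2}\log^2n)$ bits suffice. ∎

## Appendix C. Proof of Theorem 1

We bound the regret measured by $L$ and then divide by $(An)^2$. Every deployed configuration has covering radius at most $2C_0+1$. In particular, step 1 costs $O(n)$.

**The coarse estimate.** Condition on the positions at a step with density $f$. Each $\bar y^i$ averages at least $c/\delta$ measurements. It is Gaussian with variance $O(\delta)$, and its mean is within $\sqrt\delta$ of $f(x^i)$. Since $f$ is $\delta$-Lipschitz, (1) gives $\|g-f\|_\infty\le\max_i|\bar y^i-f(x^i)|+C\delta$. Hence

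$$\mathbb E\|g-f\|_\infty^2\le C\delta\log n.\tag{5}$$

**Without sweeps.** By (5) and Lemma 1(c), each later step has expected regret at most $Cn(\delta\log n+\nu^2)$. In this branch $\delta\le2C_2\rho_0$, which proves the theorem.

**With sweeps.** Now $2C_2\rho_0\le\delta$. The definitions of $m$ and $w$ give

$$C_2m\le w\le T,\qquad m/w\le2\rho_0/\delta,\qquad \nu w\le2\rho_0\le\delta,\qquad \sqrt{\delta/m}\le\rho_0 .$$

There are at most $CT\rho_0/\delta$ sweep steps. By (5) and Lemma 1(c), each has expected regret $O(n\delta\log n)$. Together they cost $O(Tn\rho_0\log n)$.

For the other steps, condition on the history before the epoch. The sweep locations are then fixed. Throughout the epoch,

$$\|\mathbb E\hat f-f_t\|_\infty\le\delta m^{-1/2}+\nu w\le3\rho_0 .$$

Let $G_X=L(X,\hat f-\mathbb E\hat f)$, a centered Gaussian process. Each measurement is used on a region of area at most $\pi/m$. By Cauchy–Schwarz on these regions,

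$$\operatorname{Var}(G_X-G_{X'})\le\frac Cm\|d_X-d_{X'}\|_{L^2}^2,\qquad \operatorname{Var}G_X\le\frac{Cn}m .$$

Apply Dudley's (1967) entropy bound and Lemma 2, splitting the integral at $\varepsilon=\sqrt\delta$:

$$\mathbb E\max_{X\in\mathcal X_T}|G_X|\le C\sqrt{\frac nm}\Big(1+\int_0^C\!\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon\Big)\le Cn\sqrt{\frac\delta m}\,\log^{5/2}n .$$

By Lemma 1(b), $\mathcal X_T$ contains a configuration whose cost is within $Cn/T$ of $L^*(f_t)$. Therefore

$$\mathbb E\big[L(\hat X,f_t)-L^*(f_t)\big]\le2\,\mathbb E\max_{X\in\mathcal X_T}|L(X,\hat f-f_t)|+\frac{Cn}T\le Cn\rho_0\log^{5/2}n+\frac{Cn}T .$$

Summing over $t$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

We build a density with many separate blocks. In each block, the lattice can either stay in place or slide slightly, at almost exactly the same cost. A hidden sign decides which is better. The sign can be measured only at locations that are costly to visit.

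### D.1 Parameters and blocks

Let $w_\nu=2\lceil\delta^{1/2}\nu^{-3/4}\rceil$, with $w_0=\infty$, and put

$$w=\min\{T,w_\nu\},\qquad \mu=\min\{\delta,\rho_0\}.$$

Then $\log(nw)\le C\Gamma$ and

$$\min\{\delta,(\delta^2/w)^{1/3}\}\ge c\mu.\tag{6}$$

For small constants $c_0,c_1,c_2$, chosen in this order, and a large constant $C_3$, set

$$E_\star=\frac{c_0}{\log n},\qquad \tau^2=\frac{c_1}{\log n},\qquad b=\Big\lceil\sqrt{\frac{\log n}{c_2\delta}}\Big\rceil,\qquad J=\lceil C_3\log(nw)\rceil,\qquad \zeta=(nw)^{-2}.$$

Points of $\Lambda$ are called *sites*, and $a\sim a'$ means that two sites are adjacent. Let $\|q\|$ be the maximum norm in the basis $e_1,e_2$, and let $Q_r=\{\|q\|\le r\}$. Distortions in this appendix are at scale $1$.

Define a reference configuration $X^0$ of $n$ points. On the torus it is $\Lambda$ itself, because $n$ is a square. On a polygon it is $\Lambda\cap\Omega$, with $O(\sqrt n)$ well-separated points added or removed inside one disc of radius $c\sqrt n$.

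A *block* is the set of sites in a lattice translate of $Q_{Jb}$. Assume first that $Jb\le c\sqrt n$. Then we can place

$$N\ge cn/(Jb)^2\ge cn\delta\,\Gamma^{-3}\tag{7}$$

disjoint blocks away from the boundary and from that disc. The other case is treated in D.5. In D.2 and D.3 we study one block, centered at $0$.

### D.2 Holding the lattice in place

Let $H_a=a+H$, with boundaries assigned so that these hexagons partition the plane. Let $p_a$ be a fixed radial Lipschitz probability density, centered at $a$ and supported in $B(a,1/100)$. Let $U_a\subset H_a$ be the disc of radius $\tau$ centered at $a+(\frac12-2\tau)e_1$. Define the site and block energies

$$E_a(X)=2\sum_{x\in X\cap H_a}F(V_x-x)+b^{-2}\int p_a(q)\big(d_X(q)^2-|q-a|^2\big)dq,\qquad E(X)=\sum_{\|a\|\le Jb}E_a(X).$$

We claim that, for every $X$,

$$E_a(X)\ge c\sum_{x\in X\cap H_a}\eta(x;1)^2+cb^{-2}\big(d_X(a)^2+|X\cap U_a|\big).\tag{8}$$

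Put $d=d_X(a)$. If $d\ge1/25$, the integral is at least $d^2/2$. If $d<1/25$, the nearest robot lies in $H_a$. When its cell is regular, that cell contains the support of $p_a$, and the integral equals $d^2$. When its cell is irregular, (2) contributes a constant, which dominates the $b^{-2}$ terms for large $n$.

It remains to count the robots in $U_a$. The irregular ones are paid for by (2). A regular one has no other robot within distance $0.8$, so it is alone in $U_a$ and forces $d\ge0.3$. This proves (8).

Conversely, suppose each hexagon $H_{a'}$ with $\|a'-a\|\le2$ contains exactly one robot $a'+u_{a'}$, and all $|u_{a'}|$ are below a small constant. Then the cell of $a+u_a$ is regular and is determined by its six neighbors. By (2),

$$E_a(X)\le C\sum_{a'\sim a}|u_a-u_{a'}|^2+b^{-2}|u_a|^2.\tag{9}$$

**Lemma 4.** *Let $z$ be a site such that all sites of $z+Q_{2b}$ lie in the block. Suppose $\bar E=\sum_{\|a-z\|\le2b}E_a(X)\le E_\star$. Then each $H_a$ with $\|a-z\|\le b$ contains exactly one robot $a+u_a$. Over these sites,*

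$$\max_a|u_a|^2\le C\bar E\log n,\qquad \sum_{a\sim a'}|u_a-u_{a'}|^2+b^{-2}\sum_a|u_a|^2\le C\bar E .$$

**Proof.** By (8), all robots in the hexagons counted by $\bar E$ have regular cells. Also, the mean of $d_X(a)^2$ over the sites of $z+Q_b$ is $O(\bar E)$.

On $z+Q_{3b/2}$, the inequality $d_X\le1$ implies that the nearest robot has a regular cell, and hence that $d_X\le0.7$. By connectedness, $d_X\le0.7$ on this whole tile. So Lemma 3 applies to $Q=z+Q_{5b/4}$, with $s=1$ and distortion sum $O(\bar E)$.

We next align $S$ with $\Lambda$. By Lemma 3(a)–(c), the mean of $d_\Lambda(S(a))^2$ over the sites of $z+Q_b$ is $O(\bar E)$. The same then holds along some row $a_0+ke_1$, $|k|\le b$. For either vector $\xi$ of the basis dual to $e_1,e_2$, put $\alpha=\xi\cdot Re_1$. Then

$$1-C\bar E\le\Big|\frac1{2b+1}\sum_{|k|\le b}e^{2\pi ik\alpha}\Big|\le1-c\min\{1,b^2\operatorname{dist}(\alpha,\mathbb Z)^2\}.$$

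So $Re_1$ is within $C\sqrt{\bar E}/b$ of a lattice vector, which must have length one. Compose $\Phi$ and $S$ with a symmetry of $\Lambda$ to obtain

$$|R-I|\le C\sqrt{\bar E}/b,\qquad |S(q)-q|\le C\sqrt{\bar E}\ \text{ on }Q.$$

Now $|\Phi(q)-q|^2\le C\bar E\log n$ on $Q$. The $L^2$ and $L^\infty$ norms of $\nabla\Phi-I$ are $O(\sqrt{\bar E})$. For small $c_0$, the map $\Phi$ is therefore injective on $Q$, and by the contraction principle its image contains $z+Q_{b+2}$.

Put $a+u_a=\Phi^{-1}(a)$. This is the only robot in $H_a$, and it satisfies the maximum bound. For $a\sim a'$, the difference $|u_a-u_{a'}|$ is at most $C|\nabla\Phi-I|$ on an adjacent triangle, which bounds the first sum. Since $|u_a|=d_X(a)$, (8) bounds the second. ∎

Write $X^0+v$ for the configuration in which the robot at each site $a$ is moved by $v_a$. The next lemma decouples the blocks. Its proof is a discrete form of the hole-filling argument of Widman (1971).

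**Lemma 5.** *If $E(X)\le E_\star$, there is a displacement $v$, supported in $Q_{(J-2)b}$, such that $X^0+v$ agrees with $X$ on $Q_{2b}$, all its cells in the block are regular, and $E(X^0+v)\le E(X)+\zeta$.*

**Proof.** Lemma 4 defines $u_a$ for $\|a\|\le(J-1)b$. Put $t_k=\sum_{kb<\|a\|\le Jb}E_a(X)$.

For $3\le k\le J-3$, let $v$ be $u$ times a $C/b$-Lipschitz cutoff. The cutoff equals $1$ for $\|a\|\le kb+1$ and $0$ for $\|a\|\ge(k+1)b$. Sites with $\|a\|\le kb$ keep their energies, and sites with $\|a\|>(k+1)b$ get energy zero.

On the ring between them, apply (9), and then Lemma 4 at the centers $z\in b\Lambda$ with $\|z\|\in\{kb,(k+1)b\}$. The tiles $z+Q_{2b}$ have bounded overlap, so

$$E(X^0+v)-E(X)\le C(t_{k-3}-t_{k+3})-t_{k+3}.$$

If the right side is nonpositive for some $k$, we are done. Otherwise $t_{k+3}\le\frac C{C+1}t_{k-3}$ for every such $k$. The choice $k=J-3$ then gives a right side of at most $Ce^{-cJ}\le\zeta$. ∎

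### D.3 Creating a second optimal state

Fix a smooth function $\chi$ with values in $[0,1]$, supported in the unit disc and equal to $1$ on the disc of radius $1/2$. Let $\chi_a$ be its rescaled copy on $U_a$. Define

$$\psi=\sum_{\|a\|\le b}(\partial_2^2-\partial_1^2)\chi_a,\qquad \Psi(X)=\int\psi\,d_X^2,$$

with derivatives in Cartesian coordinates.

Inside a cell, the Hessian of $d_X^2$ is $2I$. Across the edge from $V_x$ to $V_{x'}$, the gradient jumps by $-2(x'-x)$. If $\mathbf n$ is the unit normal of that edge, integration by parts gives

$$\Psi(X)=\sum_{\|a\|\le b}\ \sum_{\text{edges}}2|x-x'|\,(\mathbf n_1^2-\mathbf n_2^2)\int_{\text{edge}}\chi_a.\tag{10}$$

Thus $\Psi$ responds only to Voronoi edges that cross the discs $U_a$. We need three consequences.

*First,* replace $\mathbf n_1^2-\mathbf n_2^2$ by $1$ in (10). The same integration by parts shows that the term of $a$ has absolute value at most

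$$4\int\chi_a+\int\nabla\chi_a\cdot\nabla d_X^2\le C\tau(1+d_X(a)).$$

With (8), this gives $|\Psi(X)|\le C\tau b^2(1+E(X))$.

*Second,* if $E(X)\le c\tau^2/\log n$, Lemma 4 puts each of these discs inside a single cell. Hence

$$\Psi(X)\ne0\quad\Longrightarrow\quad E(X)\ge c/\log^2n.\tag{11}$$

*Third,* displace the sites of $Q_{2b}$ by $-2\tau e_1$, and let the displacement fall linearly to zero at $\partial Q_{3b}$. By (9), this configuration has $E\le C\tau^2$. A vertical edge passes through the center of each $U_a$ with $\|a\|\le b$, so $\Psi\ge\tau b^2$.

Now define the critical weight

$$\theta=\inf\{E(X)/\Psi(X):\ |X|\le n,\ \Psi(X)>0\}.$$

The three facts give $0<\theta\le C\tau b^{-2}$ and $\theta|\Psi|\le C\tau^2(1+E)$. For small $c_1$, every $X$ therefore satisfies

$$E\ge\theta\Psi,\qquad \theta|\Psi|\le E/4\ \text{ if }E\ge E_\star,\qquad \theta|\Psi|\le1\ \text{ if }E<E_\star.\tag{12}$$

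Choose $X$ with $\Psi(X)>0$ and $E(X)\le(1+\zeta)\theta\Psi(X)$. By (11) and (12), $c/\log^2n\le E(X)<E_\star$. Lemma 5 yields a displacement $v$ with

$$G:=\theta\Psi(X^0+v)\ge c/\log^2n,\qquad E(X^0+v)\le G+2\zeta.\tag{13}$$

So both $X^0$ and $X^0+v$ minimize $E-\theta\Psi$ to within $2\zeta$.

### D.4 The hard densities

Index the objects of block $j$ by $j$. For $\omega\in\{\pm1\}^N$ and $\Delta\in[0,1]$, let

$$f_{\omega,\Delta}=2+b^{-2}\sum_{a\text{ in blocks}}p_a-\sum_{j=1}^N(1+\Delta\omega_j)\theta_j\psi_j .$$

We have $\theta_j|\psi_j|\le Cb^{-2}\tau^{-1}$ and $\theta_j|\nabla\psi_j|\le Cb^{-2}\tau^{-2}$. So for small $c_2$, $f_{\omega,\Delta}\in\mathcal F$ and $\theta_j|\psi_j|\le\delta/4$.

Put $L_0=2\kappa An+b^{-2}\sum_a\int p_a(q)|q-a|^2dq$. The definition of $F$ gives the exact identity

$$\begin{aligned}L(X,f_{\omega,\Delta})-L_0={}&\sum_j\big[E_j-(1+\Delta\omega_j)\theta_j\Psi_j\big](X)+2\kappa A(n-|X|)\\&+2\sum_{x\text{ outside}}F(V_x-x)-2\gamma\sum_x(k_x-6),\end{aligned}\tag{14}$$

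where "outside" means outside all hexagons $H_a$ of the blocks.

Let $\beta=0$ on the torus and $\beta=C\sqrt n$ on a polygon. By (2) and (3), the second line of (14) is always at least $-\beta/2$.

As a comparator, take $X^0$ displaced by $v_j$ in each block with $\omega_j=1$. For it, the second line is at most $\beta/2$. By (13),

$$L^*(f_{\omega,\Delta})\le L_0+\sum_{j:\,\omega_j=1}(2\zeta-\Delta G_j)+\beta/2.$$

For an arbitrary configuration, let $M_j$ count the robots in the support of $\psi_j$, with multiplicity. Let $W_j=\theta_j\Psi_j\mathbf 1\{E_j<E_\star\}$, so that $|W_j|\le1$. The $j$th bracket of (14) is bounded as follows.

- If $E_j\ge E_\star$, it is at least $E_j/2$ by (12). By (8), this pays $cb^{-2}$ for each distinct position counted by $M_j$.
- If $E_j<E_\star$, it is at least $-\Delta\omega_jW_j$ by (12), and $M_j=0$ by Lemma 4.

Repeated positions are paid for by the term $2\kappa A(n-|X|)$. We conclude that

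$$L(X,f_{\omega,\Delta})-L^*(f_{\omega,\Delta})\ge\sum_j\Big[cb^{-2}M_j-\Delta\omega_jW_j+\Delta G_j\mathbf 1\{\omega_j=1\}-2\zeta\Big]-\beta.\tag{15}$$

### D.5 The cost of learning the signs

This step is Assouad's method combined with the usual partial-monitoring trade-off. For a small constant $c_3$, set

$$\Delta=c_3\min\{1,(w\delta)^{-1/3}\}/\log n .$$

If $T<w_\nu$, use one epoch with the fixed density $f_{\omega,\Delta}$ and uniform signs. Otherwise use epochs of length $w$, with fresh uniform signs in each. At step $i$ of such an epoch, replace $\Delta$ by $2\Delta\min\{i,w-i\}/w$. The drift per step is then at most

$$\Delta\delta/w\le\delta^{2/3}w^{-4/3}\le\nu .$$

In both cases the amplitudes are at most $\Delta$, and they sum to at least $w\Delta/2$ over an epoch.

Fix an epoch, and let $m_j$ be the expected sum of $M_j$ over it. Flipping its sign $\omega_j$ changes only the means of the measurements counted by $M_j$, each by at most $\Delta\delta$. By the chain rule, the Kullback–Leibler divergence between the two laws of the history is at most $\Delta^2\delta^2m_j/(2\sigma^2)$ on average over all signs. Pinsker's and Jensen's inequalities give, at every step of the epoch,

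$$|\mathbb E\,\omega_jW_j|\le C\Delta\delta\sqrt{m_j}.$$

The expected contribution of block $j$ to (15) over the epoch is therefore at least

$$cb^{-2}m_j-Cw\Delta^2\delta\sqrt{m_j}+\frac{cw\Delta}{\log^2n}-2w\zeta\ \ge\ w\Delta\Big(\frac c{\log^2n}-Cw\Delta^3\delta^2b^2\Big)-2w\zeta .$$

Here we minimized over $m_j\ge0$. Since $\delta^2b^2\le C\delta\log n$, the right side is at least $cw\Delta/\log^2n$ for small $c_3$ and large $n$.

Complete epochs fill at least half of the horizon, and regret is nonnegative on the remaining steps. Write $r^*=nR_T^*/T$. By (6) and (7),

$$r^*\ge c\mu\,\Gamma^{-6}-C\beta/n.\tag{16}$$

Now suppose $Jb>c\sqrt n$, so that $n\delta\le C\Gamma^3$. On a polygon, (16) is trivial, because $\mu\Gamma^{-6}\le C/n$.

On the torus, use a single block consisting of all sites. The tile $Q_{4b}$ embeds in the torus, since $b\le Cn^{1/4}\sqrt{\log n}$. Lemma 4 now applies at every site. A configuration with $E<E_\star$ is thus already of the form $X^0+v$ with regular cells, and Lemma 5 is not needed. The rest of the proof is unchanged, with $N=1\ge cn\delta\Gamma^{-3}$. So (16) holds in all cases.

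### D.6 The terms $\nu^2$ and $1/T$

Fix a nonconstant $1$-Lipschitz function $\phi$ on $\mathcal D$ with mean zero and $|\phi|\le1/2$. For $a\in[0,1]$, the densities $f_\pm=2\pm a\phi$ satisfy $\langle\sqrt{f_\pm}\rangle^2\le2-ca^2$.

If the sign is uniform and independent of $X$, then $\mathbb EL(X,f_\pm)\ge L^*(2)$. By Lemma 1(b), the expected regret of that step is at least $cna^2-CK$. Apply this once with $a=\nu$ and fresh signs at every step. Apply it again with $a=1$ and one fixed sign, counting only the first step. We obtain

$$r^*\ge c\nu^2-C\delta\log n,\qquad r^*\ge(c-C\delta\log n)/T .$$

The first bound gives $r^*\ge c\nu^2$ unless $\nu^2\le C\delta\log n$. In that case $\nu^2\le C\mu\log n$, because $\mu=\delta$ if $\nu\ge\delta^2$, and $\nu^2\le\mu$ otherwise.

The second bound gives $r^*\ge c/T$ unless $\delta\log n\ge c$. In that case $1/T\le C\mu\log n$, because $\mu\ge\delta/T$.

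Together with (16), each of the three terms of $\rho$ is at most $C\Gamma^7(r^*+C\beta/n)$. This proves both parts of the theorem. ∎

## Appendix E. Proof of Theorem 3

The upper bound is Theorem 1. For the lower bound, consider the optimal pairs for the constant density $2$. No two-point set is invariant under a quarter turn of the square, so there are distinct optimal sets $X_0,X_1$.

Optimal robots are centroids of their cells, so they lie in the interior. By compactness, there is a closed strip $U$ along the boundary such that every configuration with a robot in $U$ has regret at least a positive constant.

Both Voronoi cells of a pair meet $U$ in a set with nonempty interior. Hence $d_{X_0}^2$ and $d_{X_1}^2$ differ somewhere in the interior of $U$. Choose a smooth $\psi$ supported in $U$ such that

$$W(X)=\int\psi\,(d_X^2-d_{X_0}^2)\qquad\text{satisfies}\qquad G=W(X_1)>0.$$

Scale $\psi$ so that $2\pm\psi\in\mathcal F$, $|\psi|\le\delta/4$ and $|W|\le1$.

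Let $f=2-\Delta\omega\psi$, and let $M$ count the robots in $U$. Comparing with $X_1$ when $\omega=1$ and with $X_0$ when $\omega=-1$ gives

$$L(X,f)-L^*(f)\ge cM-\Delta\omega W(X)+\Delta G\,\mathbf 1\{\omega=1\}.$$

This is (15) with $N=1$ and $\beta=\zeta=0$, and with $b$, $G$ and $\delta$ constant. The argument of D.5, with $\Delta=cw^{-1/3}$, gives

$$R_T^*\ge cTw^{-1/3}\ge c\big(T^{2/3}+T\nu^{1/4}\big).\qquad∎$$
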